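\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dxt}{\,\mathrm dx\,\mathrm dt}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{\bfseries A Short Proof of Null Controllability for a Multi-Dimensional
Parabolic Equation with a Degenerate Interior Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Guo and Zhong showed that the equation
$\partial_t\varphi-\Div(|x|^\alpha\nabla\varphi)=\chi_\omega f$, with $0<\alpha<2$ and
Dirichlet conditions, is null controllable in dimension $N\ge2$ even when $\omega$ stays away
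from the origin. We give a short proof that does not regularize the coefficient. It applies to
every bounded $C^2$ domain containing the origin, every non-empty open control region and every
positive time. The homogeneity of $|x|^\alpha$ yields a Carleman estimate near the origin from
one exact identity, without any second derivatives of the solution. Two cut-off functions then
join this estimate to the classical one for uniformly parabolic equations.
\end{abstract}

\section{Introduction}

This paper is concerned with the controlled equation
\begin{equation}\label{state}
\begin{cases}
\partial_t\varphi-\Div(|x|^\alpha\nabla\varphi)=\chi_\omega f, &\text{in }Q=\Omega\times(0,T),\\
\varphi=0, &\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0, &\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $N\ge2$, $\alpha\in(0,2)$ and $T>0$. The set $\Omega\subset\R^N$ is a bounded
domain of class $C^2$ with $0\in\Omega$, and $\omega$ is any non-empty open subset of $\Omega$.
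The initial state $\varphi_0$ lies in $L^2(\Omega)$ and the control $f$ in $L^2(Q)$. All
functions are real valued. We write $B_R=\{|x|<R\}$ and
\begin{equation}\label{notation}
w=|x|^\alpha,\qquad \beta=2-\alpha,\qquad \eta=\beta^{-2}|x|^{\beta}.
\end{equation}

For uniformly parabolic equations, null controllability from an arbitrary open set is due to
Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Cannarsa, Martinez and
Vancostenoble \cite{CMV} treated one-dimensional degenerate equations with Carleman weights built
on $x^{2-\alpha}$. For \eqref{state}, the case $0\in\omega$ was studied in \cite{LHWY}, and
unique continuation from an annulus around the origin in \cite{YGZZ}. Yang, Guo and Zhong
\cite[Theorem 5.1 and Corollary 5.1]{YGZ} then obtained observability and null controllability
from an arbitrary open set not containing the origin, in $C^3$ domains.

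The obstacle identified in \cite[Section 2.2]{YGZ} is that the usual Carleman computation
involves second derivatives of the solution, which are hard to control at the origin. The proof
there therefore replaces $w$ by positive coefficients $w_\varepsilon$ and proves convergence of
the solutions. It derives a two-parameter Carleman estimate, uniformly in $\varepsilon$, by
working on three regions. A remainder supported in $B_\varepsilon$ is finally removed by the
regularity theory for equations with Muckenhoupt weights. Regularization is also the method of
the later work \cite{YSGZ} on the Schr\"odinger equation.

We prove the same observability and controllability results (Theorem \ref{T:obs} and Corollary
\ref{C:null}) directly for the degenerate equation. The proof rests on two observations.

First, if the weight is affine in $\eta$, then the only term of the Carleman computation that
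seems to need second derivatives is $\int\Div(w\nabla v)\,x\cdot\nabla v\dx$. Since $w$ is
homogeneous, this term can be evaluated by testing with dilations of $v$. The whole computation
then reduces to the identity \eqref{identity}.

Second, this weight need not be extended to a Carleman weight on all of $\Omega$. Remove a ball
$\overline B_R$ and apply the estimate of \cite{FI} on the remaining domain, where the equation
is uniformly parabolic. Its exponential weight is smaller near $\partial B_R$ than on a
surrounding annulus. After a normalization, the weight of the first step lies between these two
levels, so each estimate absorbs the cut-off error of the other.

The ingredients have precedents. The weight $|x|^{2-\alpha}$, and the use of a Hardy-type
inequality for the zero-order terms, come from \cite{CMV,YGZ}. The dilation argument is that of
Weidmann's proof of the virial theorem \cite{Weidmann}. Ervedoza \cite{Ervedoza} combined a
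radial weight near a singular point with the weight of \cite{FI} elsewhere, in a single
computation, for the inverse-square potential. Separate inner and outer estimates appear in
\cite{YGZZ}, where the annulus between the two regions is observed. Absorbing cut-off errors by
comparing weights is a standard device; see \cite{LRL}. The contribution here is to arrange these
tools so that neither a regularization nor a global computation is needed. Apart from basic
linear theory, the only result we quote is the estimate of \cite{FI}, and it is applied only at
a positive distance from the origin.

The paper is organized as follows. Section \ref{S2} fixes the solution spaces and proves the
dilation identity. Section \ref{S3} contains the Carleman estimate, first near the origin and
then on $\Omega$. Observability and null controllability are deduced in Section \ref{S4}.

\section{Solution spaces}\label{S2}

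We denote by $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$, and we set
\[
a(v,y)=\int_\Omega w\nabla v\cdot\nabla y\dx,\qquad
\Lambda v=\frac1\beta\,(2x\cdot\nabla v+Nv).
\]
The function $\eta$ in \eqref{notation} satisfies
\begin{equation}\label{eta}
w\nabla\eta=\frac x\beta,\qquad w|\nabla\eta|^2=\eta,\qquad
x\cdot\nabla\eta=\beta\eta,\qquad w\eta=\frac{|x|^2}{\beta^2}.
\end{equation}
It belongs to $H^1(\Omega)$, because $2-2\alpha>-N$.

\subsection{Solution spaces}

As in \cite{YGZ}, let $V=H_0^1(\Omega;w)$ be the closure of $C_0^\infty(\Omega)$ for the norm
$\big(\int_\Omega w(v^2+|\nabla v|^2)\dx\big)^{1/2}$. It contains $H_0^1(\Omega)$. For
$v\in C_0^\infty(\Omega)$ we have $\beta v\Lambda v=\Div(xv^2)$, and hence
\begin{equation}\label{skew}
(v,\Lambda v)=0,\qquad (\eta v,\Lambda v)=-\int_\Omega\eta v^2\dx .
\end{equation}
By \eqref{eta}, the first identity gives
$\frac N\beta\int_\Omega v^2\dx\le2\int_\Omega\sqrt{w\eta}\,|v||\nabla v|\dx$. Since $N>\beta$,
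it follows that
\begin{equation}\label{heis}
\tau\int_\Omega v^2\dx\le\int_\Omega\big(w|\nabla v|^2+\tau^2\eta v^2\big)\dx
\qquad\text{for every }\tau>0.
\end{equation}
Taking $\tau$ small shows that $V$ embeds in $L^2(\Omega)$ and that $a$ is an equivalent inner
product on $V$. Since $|x|^2\le Cw$ on $\Omega$, the operator $\Lambda\colon V\to L^2(\Omega)$ is
bounded. Thus \eqref{skew} and \eqref{heis} hold for all $v\in V$.

Let $A=-\Div(w\nabla\,\cdot\,)$ be the positive self-adjoint operator in $L^2(\Omega)$ defined by
the form $a$. Its domain is $D(A)=\{v\in V:\Div(w\nabla v)\in L^2(\Omega)\}$, and $(Av,y)=a(v,y)$
for $v\in D(A)$ and $y\in V$. The weak solution of \eqref{state} is
\begin{equation}\label{duhamel}
\varphi(t)=e^{-tA}\varphi_0+\int_0^te^{-(t-r)A}\chi_\omega f(r)\,\mathrm dr .
\end{equation}
Put $P=\partial_t-A$ and $X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$. The backward equation is
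\begin{equation}\label{adjoint}
\begin{cases}
Pu=\partial_tu+\Div(w\nabla u)=g, &\text{in }Q,\\
u=0, &\text{on }\partial\Omega\times(0,T),\\
u(T)=u_T, &\text{in }\Omega,
\end{cases}
\end{equation}
with $g\in L^2(Q)$ and $u_T\in L^2(\Omega)$.

We use the following facts, valid for any positive self-adjoint operator with form domain $V$
(see \cite{LM}). The solution $u$ depends continuously on $(g,u_T)$ in
$C([0,T];L^2(\Omega))\cap L^2(0,T;V)$, and it lies in $X$ when $u_T\in V$. Moreover
$X\subset C([0,T];V)$, and $\frac{\mathrm d}{\mathrm dt}a(v,v)=2(Av,\partial_tv)$ for $v\in X$.

\subsection{Two properties of the operator}

\begin{lemma}\label{L:product}
Let $m$ be either $e^{k\eta}$ with $k\in\R$, or a smooth function on $\R^N$ that is constant near
the origin. Then multiplication by $m$ is bounded on $V$ and on $D(A)$, and
\begin{equation}\label{product}
A(mz)=mAz-2w\nabla m\cdot\nabla z-\Div(w\nabla m)\,z\qquad\text{for }z\in D(A).
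\end{equation}
In particular, $A(e^{k\eta}z)=e^{k\eta}(Az-k\Lambda z-k^2\eta z)$.
\end{lemma}

\begin{proof}
In both cases $m\in H^1(\Omega)$, the functions $m$ and $w|\nabla m|^2$ are bounded, and the field
$w\nabla m$ has bounded first derivatives. For $m=e^{k\eta}$ this follows from \eqref{eta}, which
gives
\[
w\nabla m=\frac k\beta\,mx,\qquad \Div(w\nabla m)=\Big(\frac{kN}\beta+k^2\eta\Big)m .
\]
If $z\in C_0^\infty(\Omega)$, then $mz\in H_0^1(\Omega)\subset V$ and $a(mz,mz)\le Ca(z,z)$. So
multiplication by $m$ is bounded on $V$. For $y,z\in C_0^\infty(\Omega)$,
\[
a(mz,y)-a(z,my)=\int_\Omega w\nabla m\cdot(z\nabla y-y\nabla z)\dx
=-\big(2w\nabla m\cdot\nabla z+\Div(w\nabla m)z,\;y\big).
\]
By density this holds for $z\in V$. When $z\in D(A)$ we have $a(z,my)=(mAz,y)$, and
\eqref{product} follows.
\end{proof}

The next lemma replaces the integration by parts at the degenerate point.

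\begin{lemma}\label{L:dilation}
If $v\in D(A)$ has compact support in $\Omega$, then $(Av,\Lambda v)=a(v,v)$.
\end{lemma}

\begin{proof}
Extend functions by zero and write $y_\rho(x)=y(\rho x)$. Multiplying an approximating sequence by
a cut-off, we see that $v$ is a limit in $V$ of test functions supported in a fixed compact
subset of $\Omega$. Passing to the limit along this sequence, we obtain, for $\rho$ near $1$,
\[
v_\rho\in V,\qquad
v_\rho-v=\int_1^\rho(x\cdot\nabla v)_r\,\frac{\mathrm dr}r\quad\text{in }L^2(\R^N).
\]
Dilations are strongly continuous on $L^2(\R^N)$. Hence $\rho\mapsto v_\rho$ is differentiable in
$L^2$ at $\rho=1$, with derivative $x\cdot\nabla v$.

Since $w$ is homogeneous of degree $\alpha$, a change of variables gives
$a(v,v_\rho)=\rho^{\beta-N}a(v,v_{1/\rho})$, that is,
\[
(Av,v_\rho)=\rho^{\beta-N}(Av,v_{1/\rho}).
\]
Differentiating at $\rho=1$ yields $2(Av,x\cdot\nabla v)=(\beta-N)(Av,v)$, which is the claim.
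\end{proof}

\section{Carleman estimate}\label{S3}

For a parameter $s>0$ we set
\begin{equation}\label{tau}
\tau(t)=\frac{s}{t(T-t)},\qquad E(z)=\tau w|\nabla z|^2+\tau^2z^2+\tau^3\eta z^2 .
\end{equation}
Away from the origin we use the classical estimate of Fursikov and Imanuvilov
\cite[Chapter I, Lemmas 1.1 and 1.2]{FI}; see also \cite[Section 4]{Yamamoto}.

\begin{lemma}[Fursikov--Imanuvilov]\label{L:FI}
Let $G\subset\R^N$ be a bounded connected open set of class $C^2$, let $\widehat\omega\Subset G$
be non-empty and open, and let $b$ be smooth and positive in a neighborhood of $\overline G$.
There are constants $p_0,C,s_1>0$ and a function $p\in C^2(\overline G)$ with
\begin{equation}\label{p}
0<p<p_0\ \text{ in }G,\qquad p=p_0\ \text{ on }\partial G,
\end{equation}
such that, for all $s\ge s_1$ and all $z\in H^1(0,T;L^2(G))\cap L^2(0,T;H^2(G)\cap H_0^1(G))$,
\begin{equation}\label{outer}
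\begin{split}
\iint_{G\times(0,T)}e^{-2\tau p}\big(\tau|\nabla z|^2+\tau^3z^2\big)\dxt
&\le C\iint_{G\times(0,T)}e^{-2\tau p}\,|\partial_tz+\Div(b\nabla z)|^2\dxt\\
&\quad+C\iint_{\widehat\omega\times(0,T)}e^{-2\tau p}\tau^3z^2\dxt .
\end{split}
\end{equation}
\end{lemma}

In the notation of \cite{FI}, $p=e^{2\lambda\|\psi\|_\infty}-e^{\lambda\psi}$. Here $\lambda$ is
large and fixed, and $\psi$ is positive in $G$, vanishes on $\partial G$ and has no critical point
outside $\widehat\omega$. We need only \eqref{p} and \eqref{outer}. Note that $p$ and $p_0$ may be
multiplied by any positive constant, since this amounts to rescaling $s$.

\subsection{Carleman estimate near the degenerate point}

Fix a constant $c>\max_{\overline\Omega}\eta$ and put $h=c-\eta$, so that $0<h\le c$ on
$\overline\Omega$. Let $z\in X$ vanish for $x$ outside a compact subset of $\Omega$, and set
\[
v=e^{-\tau h}z,\qquad \mu=\tau'/\tau .
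\]
Differentiating $1/\tau=t(T-t)/s$ once and twice gives
\begin{equation}\label{mu}
|\mu|\le\frac Ts\,\tau,\qquad \tau''-2\mu\tau'=\frac2s\,\tau^2 .
\end{equation}
For every $k\ge0$ the function $\tau^ke^{-\tau h}$ is bounded on $Q$. By Lemma \ref{L:product},
$\tau^kv\in X\subset C([0,T];V)$ for every $k\ge0$. Therefore all the integrals below converge,
and integration by parts in $t$ produces no boundary terms. The same lemma, applied to
$z=e^{\tau c}e^{-\tau\eta}v$, gives
\[
e^{-\tau h}Pz=P_1v+P_2v,\qquad
P_1v=\partial_tv-\tau\Lambda v,\qquad P_2v=-Av+(\tau^2\eta+\tau'h)v .
\]

\subsubsection{Computations}

We multiply $P_2v$ by each of the three terms of $P_1v+\mu v$:
\begin{align*}
2(P_2v,\partial_tv)_{L^2(Q)}
&=-\iint_Q(2\tau\tau'\eta+\tau''h)v^2\dxt,\\
2(P_2v,-\tau\Lambda v)_{L^2(Q)}
&=\iint_Q\big[2\tau w|\nabla v|^2+2\tau(\tau^2-\tau')\eta v^2\big]\dxt,\\
2(P_2v,\mu v)_{L^2(Q)}
&=\iint_Q\big[-2\mu w|\nabla v|^2+(2\tau\tau'\eta+2\mu\tau'h)v^2\big]\dxt .
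\end{align*}
The first line is an integration by parts in $t$, in which
$2(Av,\partial_tv)=\frac{\mathrm d}{\mathrm dt}a(v,v)$ contributes nothing. The second follows
from Lemma \ref{L:dilation} and \eqref{skew}, because
$\tau^2\eta+\tau'h=(\tau^2-\tau')\eta+c\tau'$. The third uses $(Av,v)=a(v,v)$. Adding the three
lines, and using $\tau'=\mu\tau$ and \eqref{mu}, we obtain
\begin{equation}\label{identity}
2(P_2v,P_1v+\mu v)_{L^2(Q)}
=\iint_Q\Big[2(\tau-\mu)\big(w|\nabla v|^2+\tau^2\eta v^2\big)-\frac{2h}s\,\tau^2v^2\Big]\dxt .
\end{equation}

\subsubsection{Estimations}

Let $s\ge\max\{2T,8c\}$, so that $|\mu|\le\tau/2$ and $2h/s\le1/4$. Put
\[
J=\iint_Q\tau\big(w|\nabla v|^2+\tau^2\eta v^2\big)\dxt,\qquad
F=\iint_Qe^{-2\tau h}|Pz|^2\dxt .
\]
By \eqref{heis}, $\iint_Q\tau^2v^2\dxt\le J$. Pointwise we have
\[
2P_2v\,(P_1v+\mu v)\le2P_1v\,P_2v+(P_2v)^2+\mu^2v^2\le(P_1v+P_2v)^2+\tfrac14\tau^2v^2 .
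\]
Since $2(\tau-\mu)\ge\tau$, the identity \eqref{identity} gives
\[
J\le F+\frac12\iint_Q\tau^2v^2\dxt\le F+\frac12J,
\]
so $J\le2F$. Finally $e^{-\tau h}\nabla z=\nabla v-\tau v\nabla\eta$, and \eqref{eta} yields
$e^{-2\tau h}w|\nabla z|^2\le2(w|\nabla v|^2+\tau^2\eta v^2)$. Hence
$\iint_Qe^{-2\tau h}E(z)\dxt\le4J\le8F$. We have proved the following.

\begin{theorem}\label{T:local}
Let $c>\max_{\overline\Omega}\eta$, $h=c-\eta$ and $s\ge\max\{2T,8c\}$. If $z\in X$ vanishes for
$x$ outside a compact subset of $\Omega$, then
\begin{equation}\label{inner}
\iint_Qe^{-2\tau h}E(z)\dxt\le8\iint_Qe^{-2\tau h}|Pz|^2\dxt .
\end{equation}
\end{theorem}

\subsection{Patching}\label{S3.2}

From now on, $C$ denotes constants that depend only on $\alpha$, $T$, $\Omega$ and $\omega$.

\medskip
\noindent\textit{Step 1. The weight.}
Choose a ball $\widehat\omega\Subset\omega\setminus\{0\}$, and then $R>0$ such that
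$\overline B_{3R}$ is contained in $\Omega$ and does not meet $\widehat\omega$. Since $N\ge2$, the
annulus $B_{2R}\setminus\overline B_R$ is connected, and hence so is
$G=\Omega\setminus\overline B_R$. Let $p$ and $p_0$ be given by Lemma \ref{L:FI} with $b=w$.

The annulus $K=\{2R\le|x|\le3R\}$ is a compact subset of $G$, so $\max_Kp<p_0$. After multiplying
$p$ and $p_0$ by a large constant, we may assume that
\[
c:=\max_Kp+\max_{\overline\Omega}\eta<p_0 .
\]
Let $h=c-\eta$. Then $\max_Kp\le h\le c<p_0$ on $\overline\Omega$. Since $p=p_0$ on
$\partial B_R$, there is $r\in(R,2R)$ such that
\begin{equation}\label{order}
h\le p\ \text{ on }\{R\le|x|\le r\},\qquad p\le h\ \text{ on }K .
\end{equation}
Define
\begin{equation}\label{sigma}
\sigma=
\begin{cases}
h, &\text{in }B_r,\\
\min\{h,p\}, &\text{in }B_{2R}\setminus B_r,\\
p, &\text{in }\overline\Omega\setminus B_{2R}.
\end{cases}
\end{equation}
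By \eqref{order}, $\sigma$ is continuous and positive on $\overline\Omega$, and
\begin{equation}\label{below}
\sigma\le h\ \text{ in }B_{3R},\qquad \sigma\le p\ \text{ in }G .
\end{equation}

\noindent\textit{Step 2. The cut-offs.}
Take $\zeta_1\in C_0^\infty(B_{3R})$ equal to $1$ on $B_{2R}$. Take $\zeta_2\in C^\infty(\R^N)$
equal to $0$ near $\overline B_R$ and to $1$ outside $B_r$. Let $u\in X$ and $g=Pu$. At each point
of $\Omega$, either $\sigma=h$ and $|x|<2R$, or $\sigma=p$ and $|x|\ge r$. Therefore
\begin{equation}\label{split}
\iint_Qe^{-2\tau\sigma}E(u)\dxt
\le\iint_Qe^{-2\tau h}E(\zeta_1u)\dxt+\iint_{G\times(0,T)}e^{-2\tau p}E(\zeta_2u)\dxt .
\end{equation}
By Lemma \ref{L:product}, both $\zeta_1u$ and $\zeta_2u$ belong to $X$. In particular,
\eqref{inner} applies to $\zeta_1u$. Since $w$ is smooth and positive on $\overline G$, we have
$\zeta_2u\in L^2(0,T;H_0^1(G))$, and elliptic regularity \cite[Section 6.3.2]{Evans} gives
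$\zeta_2u\in L^2(0,T;H^2(G))$. So \eqref{outer} applies to $\zeta_2u$.

\medskip
\noindent\textit{Step 3. Absorption.}
Let $s\ge\max\{s_1,2T,8c,T^2\}$. Then $\tau\ge4s/T^2\ge1$, and so
$E(z)\le C(\tau|\nabla z|^2+\tau^3z^2)$. We bound the right-hand side of \eqref{split} by
\eqref{inner} and \eqref{outer}, and then use \eqref{below}. This gives
\[
\iint_Qe^{-2\tau\sigma}E(u)\dxt
\le C\sum_{i=1}^2\iint_Qe^{-2\tau\sigma}|P(\zeta_iu)|^2\dxt
+C\iint_{\omega\times(0,T)}e^{-2\tau\sigma}\tau^3u^2\dxt .
\]
By \eqref{product},
\[
|P(\zeta_iu)|^2\le C\big(g^2+w|\nabla u|^2+u^2\big)\le Cg^2+\frac Cs\,E(u).
\]
For large $s$, the last term is absorbed by the left-hand side.

This covers the solutions of \eqref{adjoint} with $u_T\in V$. The weights
$\tau^ke^{-2\tau\sigma}$ are bounded, so the resulting inequality extends by density to
$u_T\in L^2(\Omega)$. We have arrived at the global estimate.

\begin{theorem}\label{T:global}
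Let $\tau$ and $\sigma$ be given by \eqref{tau} and \eqref{sigma}. There are $C,s_0>0$, depending
only on $\alpha$, $T$, $\Omega$ and $\omega$, such that for all $s\ge s_0$, $g\in L^2(Q)$ and
$u_T\in L^2(\Omega)$, the solution of \eqref{adjoint} satisfies
\[
\begin{split}
&\iint_Qe^{-2\tau\sigma}\big(\tau|x|^\alpha|\nabla u|^2+\tau^2u^2
+\tau^3|x|^{2-\alpha}u^2\big)\dxt\\
&\qquad\le C\iint_Qe^{-2\tau\sigma}g^2\dxt
+C\iint_{\omega\times(0,T)}e^{-2\tau\sigma}\tau^3u^2\dxt .
\end{split}
\]
\end{theorem}

\begin{remark}
Theorem \ref{T:global} takes the place of \cite[Theorem 4.2]{YGZ}, whose weight is different. The
assumption $N\ge2$, which makes $G$ connected, is also used in \cite[Lemma 2.2 and
Section 4.2]{YGZ}.
\end{remark}

\section{Observability inequality}\label{S4}

Let $u$ solve \eqref{adjoint} with $g=0$. Then $u(0)=e^{-tA}u(t)$, so
$\|u(0)\|_{L^2(\Omega)}\le\|u(t)\|_{L^2(\Omega)}$ for $0\le t\le T$. Fix $s=s_0$. The function
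$\tau^2e^{-2\tau\sigma}$ has a positive lower bound on $\Omega\times(T/4,3T/4)$, and
$\tau^3e^{-2\tau\sigma}$ is bounded on $Q$. By Theorem \ref{T:global},
\[
\|u(0)\|_{L^2(\Omega)}^2\le\frac2T\int_{T/4}^{3T/4}\!\!\int_\Omega u^2\dxt
\le C\iint_Qe^{-2\tau\sigma}\tau^2u^2\dxt\le C\iint_{\omega\times(0,T)}u^2\dxt .
\]
This proves the main theorem.

\begin{theorem}\label{T:obs}
Let $N\ge2$, $\alpha\in(0,2)$ and $T>0$. Let $\Omega\subset\R^N$ be a bounded $C^2$ domain with
$0\in\Omega$, and let $\omega\subset\Omega$ be non-empty and open. There is
$C=C(\alpha,T,\Omega,\omega)$ such that, for every $u_T\in L^2(\Omega)$, the solution of
\eqref{adjoint} with $g=0$ satisfies
\[
\|u(0)\|_{L^2(\Omega)}^2\le C\iint_{\omega\times(0,T)}u^2\dxt .
\]
\end{theorem}

\begin{corollary}\label{C:null}
Under the assumptions of Theorem \ref{T:obs}, for every $\varphi_0\in L^2(\Omega)$ there is
$f\in L^2(Q)$, with $\|f\|_{L^2(Q)}^2\le C\|\varphi_0\|_{L^2(\Omega)}^2$, such that the solution of
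\eqref{state} satisfies $\varphi(T)=0$.
\end{corollary}

\begin{proof}
Let $u$ range over the solutions of \eqref{adjoint} with $g=0$. By Theorem \ref{T:obs}, the map
$\chi_\omega u\mapsto-(\varphi_0,u(0))$ is a well-defined linear functional on a subspace of
$L^2(Q)$, of norm at most $\sqrt C\,\|\varphi_0\|_{L^2(\Omega)}$. By the Riesz theorem it is
represented by some $f\in L^2(Q)$ obeying the same bound. Then \eqref{duhamel} gives
\[
(\varphi(T),u_T)=(\varphi_0,u(0))+\iint_Qf\,\chi_\omega u\dxt=0
\]
for every $u_T\in L^2(\Omega)$. Hence $\varphi(T)=0$.
\end{proof}

\end{document}
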